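\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bs}{\boldsymbol{\sigma}}

\begin{document}
\title[Finite element control of stochastic waves]{Critical frequency, viscosity and horizon for finite element semi-discretizations of the controlled stochastic wave equation}
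\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the wave equation with affine multiplicative noise and a control acting on a subdomain, discretized in space by conforming finite elements of degree $p$ on irregular meshes. We show that control of the discrete system is governed by the frequency $\kappa_h=h^{-2p/(2p+1)}$. Assume the usual approximation property of order $p$, and that the continuous equation is stabilizable in mean square. Then a vanishing numerical viscosity $\nu\gtrsim\kappa_h^{-2}$ makes the discrete systems uniformly stabilizable. The discrete linear--quadratic tracking problem without terminal cost converges as $h,\nu\to0$, with an explicit error bound, if the horizon satisfies $T\ll\kappa_h^2$ or if $\nu\gg\kappa_h^{-4}$. In the second case the convergence is uniform in $T$. For tensor product elements on a cube, and a control region that is not dense, we construct quasi-uniform meshes which trap an eigenfunction just above $\kappa_h$. They show that $\kappa_h$ is the optimal filtering scale for the deterministic wave equation, that the threshold for stabilization is optimal, and that the two thresholds for the linear--quadratic problem are optimal up to a factor $|\log h|^2$. Past both of the latter, any nonzero multiplicative noise makes the worst-case discrete optimal cost on these meshes exceed every power of $1/h$.
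\end{abstract}
\maketitle

\section{Introduction}

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\omega\subset D$ be open and nonempty, and let $W$ be a real Wiener process with augmented filtration $\mathbb F$. Given $\alpha>0$ and $T\ge1$, the {\bf SLQ} problem asks for the $\mathbb F$-adapted, square integrable control $U^*$ that minimizes
\begin{equation}\label{cost}
J(X,U)=\E\int_0^T\big(\|X_1(t)-\widetilde X(t)\|_{L^2(D)}^2+\alpha\|U(t)\|_{L^2(D)}^2\big)\dd t
\end{equation}
subject to the stochastic wave equation with homogeneous Dirichlet conditions
\begin{equation}\label{spde}
\begin{cases}
{\rm d}X_1=X_2\dd t,\\
{\rm d}X_2=(\Delta X_1+\mathbf 1_\omega U)\dd t+(\gamma X_1+\sigma)\dd W,\\
X(0)=x=(x_1,x_2)\in H_0^1(D)\times L^2(D).
\end{cases}
\end{equation}
Here $\gamma\in\mathbb R$ is constant, $\sigma\in L^2_{\mathbb F}(0,T;L^2(D))$, and the target $\widetilde X\in H^1(0,T;L^2(D))$ is deterministic.

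Let $\V_h\subset H_0^1(D)$ be a finite element space of degree $p\ge1$, with discrete Laplacian $\Delta_h$, $L^2$-projection $\Pi_h$ and Ritz projection $R_h$. The problem ${\bf SLQ}_h$ consists in minimizing \eqref{cost} subject to
\begin{equation}\label{sde}
\begin{cases}
{\rm d}X_1=X_2\dd t,\\
{\rm d}X_2=\big(\Delta_hX_1+\nu\Delta_hX_2+\Pi_h(\mathbf 1_\omega U)\big)\dd t+(\gamma X_1+\Pi_h\sigma)\dd W,\\
X(0)=(R_hx_1,\Pi_hx_2),
\end{cases}
\end{equation}
where $\nu\in[0,1]$ is a numerical viscosity. The choice $\nu=0$ is the plain Galerkin method.

Chaudhary \cite{Chaudhary} analyzed this problem for $\omega=D$ and a fixed horizon. He recalls an observation of Zuazua \cite{Zuazua}: discrete linear--quadratic controls converge even though the mesh carries spurious waves. If $\omega\ne D$, such waves may never reach the control, while the noise keeps feeding them energy. We ask for how long a horizon the observation remains true, and how much viscosity makes it true for all horizons. Both answers are powers of
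\begin{equation}\label{kappa}
\kappa_h:=h^{-2p/(2p+1)} .
\end{equation}

\subsection{Previous works}
Strong error estimates for {\bf SLQ} problems with the stochastic heat equation are due to Prohl and Wang \cite{PW1,PW2}. For the wave equation with $\omega=D$, smooth data and a terminal cost, \cite{Chaudhary} gives the mean-square error $O(h^2+\tau)$ for linear elements and the implicit midpoint rule. Its constants depend on $T$ through Gronwall's inequality. L\"u and Zhang \cite{LZ} showed that \eqref{spde} is not exactly controllable. We assume only that it is stabilizable.

For the deterministic wave equation, standard discretizations are neither uniformly observable nor uniformly stabilizable \cite{BIW,IZ,Zuazua}. On uniform grids there are two classical remedies. One may keep only the frequencies below $c/h$ \cite{IZ}, or add a viscosity $\nu=h^2$ \cite{TZ}. On general meshes much less is known. Ervedoza \cite{Ervedoza} proved uniform observability for frequencies up to $ch^{-1/2}$, and Miller \cite{Miller} extended the range to $ch^{-2/3}$. Such estimates lead to uniform stabilization with viscosities much larger than $h^2$ \cite{EZ}; see also \cite{RTT}, which treats the regulator problem. To our knowledge, it has been open whether the gap between $h^{-2/3}$ and $h^{-1}$ is real. The trapped rays that Marica and Zuazua \cite{MZ} found on smoothly graded meshes have frequency of order $1/h$, and do not decide the question.

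The relation $k(kh)^{2p}=1$, which defines $\kappa_h$, is the pollution threshold of finite elements for the Helmholtz equation \cite{IB,DW}. Trapping by reflections that add up in phase goes back to Rayleigh \cite{Rayleigh}. It was used in \cite{ABR,CZ} to destroy observability of continuous wave equations with oscillating coefficients. We produce the same effect with constant coefficients, by the mesh alone.

\subsection{Contributions of this paper}
The positive results hold for every space $\V_h$ with the approximation property of order $p$ (Assumption~\ref{A1}). Those in (2) and (3) also require that \eqref{spde} be stabilizable in mean square (Assumption~\ref{A2}). The negative results concern $D=(0,1)^d$, any $\omega$ that is not dense, and tensor product elements on explicit quasi-uniform meshes. For $d=1$ these are the usual Lagrange elements.

\begin{itemize}
\item[(1)] {\bf The optimal filtering scale.} For $\kappa_h\ll k\ll1/h$ we construct a mesh with two element lengths that has an eigenfunction of frequency comparable to $k$ and of size $O(e^{-ck(kh)^{2p}})$ on $\omega$. Observability of the deterministic wave equation passes to the discrete modes below $c\kappa_h$ on all meshes, and this order cannot be improved (Theorem~\ref{thm:freq}). For $p=1$ the positive half is known \cite{Miller}, and the new statement is its optimality.

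\item[(2)] {\bf The least viscosity for uniform stabilization.} A vanishing viscosity $\nu\gtrsim\kappa_h^{-2}$ gives uniform mean-square stabilizability on all meshes, and $\nu=o(\kappa_h^{-2})$ does not (Theorem~\ref{thm:stab}). In particular the classical choice $\nu=h^2$ fails on some quasi-uniform meshes, for every degree, with or without noise.

\item[(3)] {\bf Convergence of ${\bf SLQ}_h$ on long horizons.} Put
\begin{equation}\label{theta}
\theta:=\min\Big\{\frac{T}{\kappa_h^2},\ \frac1{\nu\kappa_h^4}\Big\}\qquad(1/0=\infty).
\end{equation}
When $h+\nu+\theta$ is small, the error in the optimal cost and the mean-square errors in control and displacement are at most $C(h+\nu+\theta)^{1/7}$ times the squared norm of the data. The constant does not depend on $T$ (Theorem~\ref{thm:conv}). This covers a range of viscosities in which uniform stabilizability fails.

\item[(4)] {\bf Divergence past the threshold.} If $\theta\ge|\log h|^2$, then on suitable meshes the discrete optimal cost for data of unit energy tends to infinity. For $\gamma\neq0$ it exceeds every power of $1/h$, and it is unbounded even for a fixed smooth initial state (Theorem~\ref{thm:div}).
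\end{itemize}

For linear elements the critical frequency is $h^{-2/3}$, and stabilization needs $\nu\gtrsim h^{4/3}$. The plain Galerkin method is reliable for $T\ll h^{-4/3}$, and $\nu\gg h^{8/3}$ makes it reliable for all $T$. We keep time continuous and include no terminal cost. The exponent $1/7$ is not claimed to be optimal.

\section{Preliminary results}

\subsection{Notation}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2=L^2(D)$, and also use $\|\cdot\|$ for operator norms. Put $A=-\Delta$ and $A_h=-\Delta_h$. An eigenfunction with eigenvalue $k^2$ has \emph{frequency} $k$. The energy space $\cH=H_0^1\times L^2$ has the norm $|z|^2=\|\nabla z_1\|^2+\|z_2\|^2$ and inner product $\langle\cdot,\cdot\rangle$. For a process $Y$ we set
\[
\|Y\|_T^2=\E\int_0^T|Y|^2\dd t\quad\text{if $Y$ is a pair},\qquad
\|Y\|_T^2=\E\int_0^T\|Y\|^2\dd t\quad\text{if $Y$ is a single function}.
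\]

An index $i\in\{0,h\}$ distinguishes the continuous system from the discrete one. Let $\cH_0=\cH$ and $\cH_h=\V_h\times\V_h$. The orthogonal projections onto these spaces are $\cP_0=I$ and $\cP_hz=(R_hz_1,\Pi_hz_2)$. Define
\begin{gather*}
\cA_0z=(z_2,-Az_1),\qquad \cA_hz=(z_2,-A_hz_1-\nu A_hz_2),\\
\cB u=(0,\mathbf 1_\omega u),\qquad \cC z=(0,\gamma z_1),\qquad \cD z=(0,z_2),\qquad \bs=(0,\sigma).
\end{gather*}
Each $\cA_i$ generates a contraction semigroup on $\cH_i$. The operator $\cA_0$ is skew-adjoint, and so is $\cA_h$ if $\nu=0$. Equations \eqref{spde} and \eqref{sde}, understood in the mild sense, read
\begin{equation}\label{sys}
{\rm d}X=(\cA_iX+\cP_i\cB U)\dd t+\cP_i(\cC X+\bs)\dd W,\qquad X(0)=\cP_ix .
\end{equation}
By strict convexity and coercivity each of the two control problems has a unique minimizer. We denote the minimizers by $(X^*,U^*)$ and $(X_h^*,U_h^*)$, and the optimal costs by $J^*$ and $J_h^*$.

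Throughout, $0<h<1$. Constants $c,C>0$ may depend on $D,\omega,\alpha,\gamma,p$ and on the constants in the hypotheses. They never depend on $h$, $\nu$, $T$, the mesh, or the data $x,\sigma,\widetilde X$.

\subsection{Assumptions}
\begin{assumption}\label{A1}
The space $\V_h\subset H_0^1$ is finite dimensional, and
\[
\|\nabla(u-R_hu)\|\le Ch^l\|A^{(l+1)/2}u\|\qquad\text{for }l=1,\dots,p\text{ and }u\in{\rm Dom}(A^{(l+1)/2}).
\]
\end{assumption}
This holds for Lagrange elements on all shape-regular meshes if $p=1$ and $D$ is a convex polytope, and for every $p$ if $D$ is a box; see \cite{BS}.

\begin{assumption}\label{A2}
There is a bounded operator $K:\cH\to L^2$ such that the solutions of \eqref{spde} with $\sigma=0$ and $U=KX$ satisfy $\E|X(t)|^2\le Ce^{-ct}|x|^2$ for $t\ge0$.
\end{assumption}
For example, suppose that the deterministic wave equation is observable in some time $T_0$:
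\begin{equation}\label{obs}
|z|^2\le C\int_0^{T_0}\|\cB^*e^{t\cA_0}z\|^2\dd t\qquad\forall\,z\in\cH .
\end{equation}
This is true for every $\omega$ if $d=1$, and for a neighborhood of the boundary of a convex domain. Then $\cA_0-\cB\cB^*$ generates an exponentially stable semigroup \cite{Haraux}. By Gronwall's inequality, Assumption~\ref{A2} holds with $K=-\cB^*$ for small $|\gamma|$. Our proofs use only Assumption~\ref{A2}, and no smallness of $\gamma$.

The negative results are stated in the \emph{box setting}. This means that $D=(0,1)^d$ and $D\setminus\overline\omega\neq\emptyset$, and that $\V_h$ consists of the continuous, piecewise $\mathbb Q_p$ functions in $H_0^1$ on a \emph{tensor mesh of size $h$}. Such a mesh is a product of partitions of $(0,1)$ whose intervals have lengths in $[h/5,h]$. These spaces satisfy Assumption~\ref{A1} with a constant that depends only on $d$ and $p$.

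\subsection{Preliminary results for the state equation}
Set $\cS_i=\cA_i^{-1}\cP_i$. Explicitly,
\[
\cS_0z=(-A^{-1}z_2,\ z_1),\qquad \cS_hz=(-R_hA^{-1}z_2-\nu R_hz_1,\ R_hz_1).
\]
For $z\in\cH_i$ the second component of $\cS_iz$ is $z_1$. Assumption~\ref{A1} and the Aubin--Nitsche bound $\|z_1-R_hz_1\|\le Ch\|\nabla z_1\|$ give
\begin{equation}\label{inv}
\|\cS_h-\cS_0\|\le C(h+\nu).
\end{equation}

We will use the modified energy
\[
\cL_{a,\beta}(z)=|z|^2+\beta\big(2(z_1,z_2)+a\|z_1\|^2+\nu\|\nabla z_1\|^2\big),\qquad a,\beta\ge0 .
\]
Along solutions of $z'=(\cA_i-a\cD)z$, with $\nu$ read as $0$ when $i=0$,
\begin{equation}\label{lyap}
\frac{\rm d}{{\rm d}t}\cL_{a,\beta}(z)=-2a\|z_2\|^2-2\nu\|\nabla z_2\|^2+2\beta\big(\|z_2\|^2-\|\nabla z_1\|^2\big).
\end{equation}
A force $f$ in the second equation adds $2(f,z_2+\beta z_1)$ to the right-hand side. The noise $\cC z\dd W$ adds the It\^o term $\gamma^2\|z_1\|^2$.

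The first lemma is standard.

\begin{lem}\label{lem:robust}
Let $\mathcal G$ generate a $C_0$-semigroup on a closed subspace of $\cH$ that is invariant under $\cC$. Suppose that the solutions of
\[
{\rm d}Z=(\mathcal GZ+f)\dd t+(\cC Z+G)\dd W
\]
satisfy $\E|Z(t)|^2\le C_0e^{-c_0t}|Z(0)|^2$ when $f=G=0$. Then, for adapted $f,G$ with values in that subspace,
\[
\|Z\|_T\le C\big(|Z(0)|+\|f\|_T+\|G\|_T\big),
\]
where $C$ depends only on $C_0/c_0$ and $\|\cC\|$.
\end{lem}
\begin{proof}
Define $P$ by $\langle Pz,z\rangle=\E\int_0^\infty|Z|^2\dd t$, where $Z(0)=z$ and $f=G=0$. Then $0\le P\le C_0/c_0$, and $2\langle Pz,\mathcal Gz\rangle+\langle P\cC z,\cC z\rangle=-|z|^2$ on the domain of $\mathcal G$; see \cite{Ichikawa} and \cite[Chapter~11]{DZ}. It\^o's formula, justified by Yosida approximation, gives
\[
\|Z\|_T^2\le\langle PZ(0),Z(0)\rangle+\E\int_0^T\big(2\langle PZ,f\rangle+2\langle P\cC Z,G\rangle+\langle PG,G\rangle\big)\dd t .
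\]
Young's inequality finishes the proof.
\end{proof}

The cost \eqref{cost} does not control the energy of the state. It does control a norm that is one derivative weaker.

\begin{lem}\label{lem:weak}
Let Assumption~\ref{A1} hold. Every solution of \eqref{sys} satisfies
\[
\|\cS_iX\|_T\le C\big(|x|+\|\sigma\|_T+\|X_1\|_T+\|U\|_T\big).
\]
\end{lem}
\begin{proof}
The form $\cL_{1,1/2}(z)=(1+\frac\nu2)\|\nabla z_1\|^2+\frac12\|z_2\|^2+\frac12\|z_1+z_2\|^2$ is equivalent to $|z|^2$. By \eqref{lyap} its derivative is at most $-|z|^2$. Hence $\|e^{t(\cA_i-\cD)}\|\le Ce^{-ct}$. The process $Y=\cS_iX$ has $Y_2=X_1$, so that
\[
{\rm d}Y=\big((\cA_i-\cD)Y+(0,X_1)+\cS_i\cB U\big)\dd t+\cS_i(\cC X+\bs)\dd W .
\]
The claim follows from variation of constants, Young's convolution inequality and the It\^o isometry.
\end{proof}

\section{The critical frequency of the space discretization}

\subsection{Modes below $\kappa_h$}
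Let $\V_h^\kappa$ be the span of the eigenfunctions of $A_h$ with frequency at most $\kappa$. Put $\cH_h^\kappa=\V_h^\kappa\times\V_h^\kappa$, and let $\cQ_h$ be the orthogonal projection of $\cH$ onto $\cH_h^\kappa$. On $\cH_h$ it commutes with $\cA_h$ and $\cC$. The next proposition shows that these modes follow the continuous dynamics up to a small bounded perturbation.

\begin{proposition}\label{prop:low}
Let Assumption~\ref{A1} hold, let $\epsilon>0$ be small, and suppose that $1\le\kappa\le\epsilon\kappa_h$ and $\nu\kappa^2\le\epsilon$. Let $\cQ$ be the orthogonal projection of $\cH$ onto the continuous modes of frequency at most $\kappa/\epsilon$, and set $\cI=\cQ_h\cQ$. Then
\[
\|\cQ_h-\cI\|+\|\cA_h\cI-\cI\cA_0\|+\|\cC\cI-\cI\cC\|\le C\epsilon,
\]
with $C$ independent of $\epsilon$ and $\kappa$.
\end{proposition}
\begin{proof}
On $\cH_h^\kappa$ the viscous term has norm at most $\nu\kappa^2\le\epsilon$, so we may take $\nu=0$. Note that $h\le h\kappa\le\epsilon$.

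\smallskip\noindent{\bf Step 1.} For $v\in\cH_h^\kappa$ we have $v=\cS_0\cA_hv+(\cS_h-\cS_0)\cA_hv$ and $|\cA_hv|\le\kappa|v|$. Since $\|(I-\cQ)\cS_0\|\le\epsilon/\kappa$, estimate \eqref{inv} gives $\|(I-\cQ)\cQ_h\|\le C\epsilon$. The adjoint of this operator is $\cQ_h-\cI$.

\smallskip\noindent{\bf Step 2.} The projection $\cQ$ commutes with $\cA_0$. Let $z=\cQ z$ and $v\in\cH_h^\kappa$. Skew-adjointness of $\cA_h$ and Galerkin orthogonality give
\begin{align*}
\langle(\cA_h\cQ_h-\cQ_h\cA_0)z,v\rangle&=(z_2,A_hv_1)-(\nabla z_2,\nabla v_1)=(z_2-R_hz_2,A_hv_1)\\
&=\big(\nabla(I-R_h)z_2,\ \nabla(I-R_h)A^{-1}A_hv_1\big).
\end{align*}
By Assumption~\ref{A1} the first factor has norm at most $Ch^p(\kappa/\epsilon)^{p+1}|z|$. By Lemma~\ref{lem:A1} the second has norm at most $Ch^p\kappa^{p-1}\|A_hv_1\|\le Ch^p\kappa^p|v|$. Therefore
\[
\|\cA_h\cI-\cI\cA_0\|\le C\epsilon^{-p-1}(\kappa/\kappa_h)^{2p+1}\le C\epsilon^p .
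\]

\smallskip\noindent{\bf Step 3.} The projection $\cQ$ also commutes with $\cC$. Moreover $(\cQ_h\cC-\cC\cQ_h)z=\gamma\cQ_h(0,z_1-R_hz_1)$, which has norm at most $Ch|z|$. This proves the last bound.
\end{proof}

\subsection{A trapped mode above $\kappa_h$}
At a fixed frequency, a one-dimensional element acts like an exact piece of string whose impedance depends on the length of the element (Lemma~\ref{lem:A2}). We group the elements into layers of a quarter wavelength, so that the small reflections at the interfaces add up.

\begin{proposition}\label{prop:trap}
In the box setting there are $c,C>0$ with the following property. If $k_0\ge C$ and $k_0h\le c$, then there are a tensor mesh of size $h$, a number $k\in[k_0,Ck_0]$ and a function $\phi\in\V_h$ such that
\[
A_h\phi=k^2\phi,\qquad\|\phi\|=1,\qquad\|\phi\|_{L^2(\omega)}\le C\exp\big(-c(k_0/\kappa_h)^{2p+1}\big).
\]
\end{proposition}
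\begin{proof}
First let $d=1$, and fix an interval $(y-r,y+r)\subset D\setminus\overline\omega$.

\smallskip\noindent{\bf Step 1. The mesh.} Put $n=\lceil k_0\rceil$ and $m=\lceil1/(nh)\rceil$. By the choice of $C$ and $c$, both integers are as large as we wish. Let $\psi$ and $\zeta$ be the functions of Lemma~\ref{lem:A2}. For $l\in\{m,2m\}$ the intermediate value theorem gives
\[
s_l=\frac{\pi}{4l}\big(1+O(m^{-2})\big)\qquad\text{with}\qquad\psi(s_l)=\frac\pi{4l}.
\]
Let $\zeta_-\le\zeta_+$ be the numbers $\zeta(s_m)$ and $\zeta(s_{2m})$ in increasing order. The expansion of $\zeta$ shows that
\begin{equation}\label{ratio}
q:=\zeta_+/\zeta_-\ge\exp(cm^{-2p}).
\end{equation}
Set $k=2n(ms_m+2ms_{2m})=\pi n(1+O(m^{-2}))$. A \emph{layer} consists of $l$ adjacent elements of length $2s_l/k$, and we call $\zeta(s_l)$ its impedance. One layer of each kind fills an interval of length exactly $1/n$.

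Split $(0,1)$ into the cells $I_j=((j-1)/n,j/n)$, and let $j_0/n$ be a cell endpoint nearest to $y$. Fill each cell with one layer of each kind, and put the layer of impedance $\zeta_+$ on the side that faces $j_0/n$. The two element lengths are $\frac h2(1+O(1/m))$ and $\frac h4(1+O(1/m))$. So the mesh has size $h$.

\smallskip\noindent{\bf Step 2. The eigenfunction.} Assign a phase $\varphi$ to the nodes of $\overline{I_j}$. It starts at $0$ and increases by $2\psi(s_l)=\pi/(2l)$ across an element of a layer with $l$ elements. It thus equals $\pi/2$ where the two layers meet, and $\pi$ at the right endpoint. Let $u_j\in\V_h$ vanish outside $I_j$, take the value $\sin\varphi$ at these nodes, and be balanced on each element in the sense of Lemma~\ref{lem:A2}.

Let $v\in\V_h$. After rescaling, \eqref{flux} says that an element contributes the increment of $k\zeta(s_l)\,v\cos\varphi$ to $\int(u_j'v'-k^2u_jv)$. The contributions telescope in each layer, and $\cos\varphi=0$ where the layers meet. Hence
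\[
\int_0^1(u_j'v'-k^2u_jv)=-k\Big(\zeta_j^{\rm L}\,v\big(\tfrac{j-1}n\big)+\zeta_j^{\rm R}\,v\big(\tfrac jn\big)\Big),
\]
where $\zeta_j^{\rm L}$ and $\zeta_j^{\rm R}$ are the impedances of the left and right layers of $I_j$. Since $v(0)=v(1)=0$, the function $u=\sum_j(-1)^ja_ju_j$ satisfies $A_hu=k^2u$ as soon as $a_j\zeta_j^{\rm R}=a_{j+1}\zeta_{j+1}^{\rm L}$ for $1\le j<n$. The ratio $\zeta_j^{\rm R}/\zeta_{j+1}^{\rm L}$ equals $q$ for $j<j_0$, equals $1$ for $j=j_0$, and equals $1/q$ for $j>j_0$. We may therefore take
\[
a_j=q^{-n\,{\rm dist}(I_j,\,j_0/n)} .
\]

\smallskip\noindent{\bf Step 3. Localization.} The $u_j$ are translates or mirror images of one another, so they have equal norms. For large $n$, every cell that meets $\omega$ has distance at least $3r/4$ from $j_0/n$. At least $rn/4$ cells have distance at most $r/4$. By \eqref{ratio},
\[
\frac{\|u\|_{L^2(\omega)}^2}{\|u\|^2}\le\frac4r\,q^{-rn}\le C\exp(-cnm^{-2p}).
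\]
Finally $nm^{-2p}\ge ck_0(k_0h)^{2p}=c(k_0/\kappa_h)^{2p+1}$. Take $\phi=u/\|u\|$.

\smallskip\noindent{\bf Step 4. Higher dimensions.} Choose a cube $\prod_l(y_l-r,y_l+r)\subset D\setminus\overline\omega$, and carry out the construction in each coordinate with the same $n$ and $m$. The product of the $d$ normalized eigenfunctions is an eigenfunction on the product mesh, and its frequency is $\sqrt d$ times the one-dimensional frequency. Every point of $\omega$ has a coordinate outside the corresponding interval $(y_l-r,y_l+r)$. So the squared norm on $\omega$ is at most $d$ times the bound of Step~3.
\end{proof}

\subsection{The optimal filtering scale}
\begin{thm}[Critical frequency]\label{thm:freq}
Let $\nu=0$, and consider the inequality
\begin{equation}\label{obsh}
|z|^2\le C\int_0^{T_0}\|\cB^*e^{t\cA_h}z\|^2\dd t\qquad\forall\,z\in\cH_h^\kappa .
\end{equation}
\begin{itemize}
\item[(a)] Let Assumption~\ref{A1} and \eqref{obs} hold. There is $\epsilon>0$ such that \eqref{obsh} holds with $\kappa=\epsilon\kappa_h$ for all small $h$, with the same $T_0$ and with $C$ independent of $h$.
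\item[(b)] In the box setting, let $\kappa=\kappa(h)$ satisfy $\kappa/\kappa_h\to\infty$. There are tensor meshes of size $h\to0$ on which, for every $T_0$, the best constant in \eqref{obsh} tends to infinity.
\end{itemize}
\end{thm}
\begin{proof}
(a) Let $v(t)=e^{t\cA_h}z$. The function $w=\cQ v=\cI^*v$ satisfies $w'-\cA_0w=(\cI\cA_0-\cA_h\cI)^*v$. By Proposition~\ref{prop:low}, both this residual and $w-v$ have norm at most $C\epsilon|z|$. Hence $|v(t)-e^{t\cA_0}z|\le C\epsilon(1+T_0)|z|$ on $[0,T_0]$. For small $\epsilon$, \eqref{obsh} follows from \eqref{obs}.

(b) Apply Proposition~\ref{prop:trap} with $k_0=\kappa_h\min\{(\kappa/\kappa_h)^{1/2},|\log h|\}$. For small $h$ we have $z=(0,\phi)\in\cH_h^\kappa$. The integral in \eqref{obsh} is at most $T_0\|\phi\|^2_{L^2(\omega)}$, which tends to zero.
\end{proof}

\section{Uniform mean-square stabilization}

\subsection{A feedback that uses only the low modes}
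From now on we set
\begin{equation}\label{cut}
\kappa=\epsilon\min\{\kappa_h,\nu^{-1/2}\},\qquad\rho=\nu\kappa^2\le\epsilon^2,
\end{equation}
where the small constant $\epsilon$ is fixed in the next proof.

\begin{proposition}\label{prop:feedback}
Let Assumptions~\ref{A1} and \ref{A2} hold, and let $h+\nu$ be small. There is an operator $K_h=K_h\cQ_h:\cH_h\to L^2$ with $\|K_h\|\le C$ and the following properties.
\begin{itemize}
\item[(i)] The solutions in $\cH_h^\kappa$ of ${\rm d}Y=(\cA_h+\cQ_h\cB K_h)Y\dd t+\cC Y\dd W$ satisfy $\E|Y(t)|^2\le Ce^{-ct}|Y(0)|^2$.
\item[(ii)] The semigroup $\Phi_h(t)$ generated by $\cA_h+\cP_h\cB K_h$ on $\cH_h$ satisfies $\|\Phi_h(t)\|\le Ce^{-c\rho t}$.
\end{itemize}
\end{proposition}
\begin{proof}
{\bf Step 1.} By Proposition~\ref{prop:low}, the restriction of $\cI$ to $\cH_h^\kappa$ differs from the identity by $O(\epsilon)$. Let $\iota$ be its inverse. The operators
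\[
\mathcal R_1=\iota\big[\cA_h\cI-\cI\cA_0+(\cQ_h-\cI)\cB K\big],\qquad \mathcal R_2=\iota\big[\cC\cI-\cI\cC\big]
\]
on $\cH$ have norm $O(\epsilon)$. For $z\in\cH_h^\kappa$ let $Z$ solve
\[
{\rm d}Z=(\cA_0+\cB K+\mathcal R_1)Z\dd t+(\cC+\mathcal R_2)Z\dd W,\qquad Z(0)=\iota z .
\]
Assumption~\ref{A2} and Lemma~\ref{lem:robust} give $\|Z\|_T\le C|z|+C\epsilon\|Z\|_T$ for every $T$. We fix $\epsilon$ so small that the last term can be absorbed. By the definition of $\mathcal R_1$ and $\mathcal R_2$, the pair $Y=\cI Z$, $U=KZ$ solves
\begin{equation}\label{lowsys}
{\rm d}Y=(\cA_hY+\cQ_h\cB U)\dd t+\cC Y\dd W,\qquad Y(0)=z .
\end{equation}
It satisfies $\E\int_0^\infty(|Y|^2+\|U\|^2)\dd t\le C|z|^2$.

\smallskip\noindent{\bf Step 2.} Consider the finite-dimensional system \eqref{lowsys} with running cost $|Y|^2+\|U\|^2$. Its Riccati matrices increase with the horizon, and by Step~1 they are bounded by $C$. Their limit $P_h$ satisfies $0\le P_h\le C$ and solves the algebraic Riccati equation. With $K_h=-\cB^*P_h\cQ_h$, that equation reads
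\[
2\langle P_hz,(\cA_h+\cQ_h\cB K_h)z\rangle+\langle P_h\cC z,\cC z\rangle=-|z|^2-\|K_hz\|^2 .
\]
Along the closed loop we thus have $\frac{\rm d}{{\rm d}t}\E\langle P_hY,Y\rangle\le-\E|Y|^2$. We also have $\frac{\rm d}{{\rm d}t}\E|Y|^2\ge-C\E|Y|^2$, because $\rho\le1$ and $\|K_h\|\le C$. It follows that $\langle P_hz,z\rangle\ge\int_0^1\E|Y|^2\dd t\ge c|z|^2$. So $P_h$ defines a uniformly equivalent norm, and (i) follows.

\smallskip\noindent{\bf Step 3.} On $(I-\cQ_h)\cH_h$ all frequencies exceed $\kappa\ge1$. There $\frac12|z|^2\le\cL_{0,\rho/2}(z)\le2|z|^2$, and along $z'=\cA_hz$ identity \eqref{lyap} gives
\begin{equation}\label{high}
\frac{\rm d}{{\rm d}t}\cL_{0,\rho/2}(z)\le-\rho|z|^2 .
\end{equation}
Hence $\|e^{t\cA_h}\|\le2e^{-\rho t/4}$ on this subspace. Taking expectations in (i) shows that $\|\cQ_h\Phi_h(t)\|\le Ce^{-ct}$. The high modes are forced only by the low ones, so variation of constants gives
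\[
\|(I-\cQ_h)\Phi_h(t)\|\le2e^{-\rho t/4}+C\int_0^te^{-\rho(t-s)/4}e^{-cs}\dd s .
\]
Since $\rho\le1$, this proves (ii).
\end{proof}

\subsection{The energy of a trapped mode}
\begin{lem}\label{lem:mode}
Let $A_h\phi=k^2\phi$ and $\|\phi\|=1$, with $k\ge\max\{3,|\gamma|\}$ and $\mu:=\nu k^2\le1$. Put $b=\|\phi\|_{L^2(\omega)}$. Let $X$ solve \eqref{sde} with $\sigma=0$ and $x=(0,v)$, where $(v,\phi)=1$. Then $\cE=k^2(X_1,\phi)^2+(X_2,\phi)^2$ satisfies
\begin{equation}\label{mode}
\big(2\,\E\,\cE(t)\big)^{1/2}\ge e^{\lambda t}\Big(1-2b\int_0^te^{-\lambda s}\big(\E\|U(s)\|^2\big)^{1/2}\dd s\Big)
\end{equation}
with $\lambda=-\mu$. If $\mu\le\gamma^2/(4k^2)$, then \eqref{mode} also holds with $\lambda=\gamma^2/(16k^2)$.
\end{lem}
\begin{proof}
Put $z_l=(X_l,\phi)$ and $\beta=\frac\mu2+\frac{\gamma^2}{4k^2}$. Let $\cL=\cE+\beta(2z_1z_2+\mu z_1^2)$. Then $\frac12\cE\le\cL\le2\cE$ and $\cL(0)=1$. Apply \eqref{lyap} to this mode, including the force and the It\^o term. By the choice of $\beta$,
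\[
\frac{\rm d}{{\rm d}t}\E\cL=\Big(\frac{\gamma^2}{2k^2}-\mu\Big)\E\,\cE+2\,\E\big[(\mathbf 1_\omega U,\phi)(z_2+\beta z_1)\big].
\]
In both cases $y=(\E\cL)^{1/2}$ therefore satisfies $y'\ge\lambda y-2b(\E\|U\|^2)^{1/2}$ as long as $y>0$. Integration gives \eqref{mode} up to the first zero of $y$. After that time the right-hand side of \eqref{mode} is nonpositive.
\end{proof}

\subsection{The least viscosity}
\begin{thm}[Critical viscosity]\label{thm:stab}
Let $\sigma=0$, and let $\nu=\nu(h)\to0$ as $h\to0$.
\begin{itemize}
\item[(a)] Let Assumptions~\ref{A1} and \ref{A2} hold, and let $\nu\ge c_0\kappa_h^{-2}$ for some $c_0>0$. For small $h$, the solutions of \eqref{sde} with the uniformly bounded feedback $U=K_hX$ satisfy
\[
\E|X(t)|^2\le Ce^{-ct}|x|^2\qquad\forall\,t\ge0 .
\]
\item[(b)] In the box setting, let $\gamma\in\mathbb R$ and $\nu\kappa_h^2\to0$. There are tensor meshes of size $h\to0$ on which the solutions of \eqref{sde} satisfy
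\[
\sup_{|x|=1}\ \inf_U\ \E\int_0^\infty\big(|X|^2+\|U\|^2\big)\dd t\longrightarrow\infty .
\]
In particular, no uniformly bounded feedbacks yield the estimate in {\rm(a)}.
\end{itemize}
\end{thm}
\begin{proof}
(a) Here $\rho\ge\epsilon^2\min\{c_0,1\}$ and $\kappa\to\infty$. The process $\cQ_hX$ decays by Proposition~\ref{prop:feedback}(i). For $Y=(I-\cQ_h)X$, estimate \eqref{high} gives
\[
\frac{\rm d}{{\rm d}t}\E\cL_{0,\rho/2}(Y)\le-(\rho-\gamma^2\kappa^{-2})\,\E|Y|^2+C\,\E\big[|\cQ_hX|\,|Y|\big].
\]
For small $h$ we have $\gamma^2\kappa^{-2}\le\rho/2$. The inequalities of Young and Gronwall then give the claim.

(b) Apply Proposition~\ref{prop:trap} with $k_0=\kappa_h\min\{(\nu\kappa_h^2)^{-1/4},|\log h|\}$, and take $x=(0,\phi)$. Then $\mu\to0$ and $b\to0$ in Lemma~\ref{lem:mode}. Suppose that, along a subsequence, there are controls of cost at most $C_0$. Since $\cE\le|X|^2$, estimate \eqref{mode} gives $C_0\ge\liminf\int_0^{t_0}\E\,\cE\dd t\ge t_0/2$ for every $t_0$. This is impossible.
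\end{proof}

\section{Error analysis for the ${\bf SLQ}_h$ problem on long horizons}

The classical approximation theory of the regulator problem rests on uniform stabilizability; see \cite{BIW,RTT}. Theorem~\ref{thm:stab} rules this out for $\nu\ll\kappa_h^{-2}$. We compare instead the two sets of controlled trajectories, in the spirit of the gap metric of robust control \cite{GS}, after smoothing them in time.

\subsection{A causal time filter}
For $0<\delta\le1$ put
\[
(FY)(t)=\frac1\delta\int_0^te^{-(t-s)/\delta}Y(s)\dd s .
\]
The operator $F$ preserves adaptedness and is a contraction for $\|\cdot\|_T$. It satisfies $(FY)(0)=0$ and $\delta\,\partial_tF=I-F$. If ${\rm d}Y=f\dd t+G\dd W$, then It\^o's formula gives
\begin{equation}\label{filter}
(I-F)Y=\delta Ff+e^{-t/\delta}Y(0)+\int_0^te^{-(t-s)/\delta}G(s)\dd W(s).
\end{equation}

Now let $Y$ be the mild solution of ${\rm d}Y=(\cA_iY+\cP_if)\dd t+\cP_iG\dd W$ with $Y(0)=\cP_ix$. Then ${\rm d}(\cS_iY)=(Y+\cS_if)\dd t+\cS_iG\dd W$ holds strongly in $\cH$. Applying \eqref{filter} to $\cS_iY$, we find
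\begin{equation}\label{filter2}
FY=\cS_i\big(\partial_tFY-Ff-\delta^{-1}\xi\big),\qquad
\xi(t):=e^{-t/\delta}x+\int_0^te^{-(t-s)/\delta}G(s)\dd W(s).
\end{equation}
Equivalently, $\partial_tFY=\cA_iFY+\cP_i(Ff+\delta^{-1}\xi)$. The It\^o isometry gives $\|\xi\|_T^2\le\delta(|x|^2+\|G\|_T^2)$.

\subsection{Transfer of trajectories}
The next proposition is the main step of the error analysis.

\begin{proposition}\label{prop:transfer}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $h+\nu+\theta$ be small, and take $\delta=(h+\nu+\theta)^{2/7}$. Let $i,j\in\{0,h\}$, and let $(X,U)$ solve \eqref{sys} with index $i$. Then there is a solution $(\widehat X,\widehat U)$ of \eqref{sys} with index $j$ and the same $x,\sigma$ such that
\[
\|\widehat X_1-F^3X_1\|_T+\|\widehat U-F^3U\|_T\le C\delta^{1/2}N,\qquad N:=|x|+\|\sigma\|_T+\|X_1\|_T+\|U\|_T .
\]
\end{proposition}
\begin{proof}
Put $\eta=h+\nu$, so that $\eta\le\delta^{7/2}$. Let $G=\cC X+\bs$, and define $\xi$ by \eqref{filter2}. Then $\|G\|_T\le CN$. Lemma~\ref{lem:weak} and \eqref{filter2} give the first of the following bounds. The second then follows from Lemma~\ref{lem:weak} and \eqref{inv}:
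\begin{equation}\label{FX}
\|FX\|_T\le C\delta^{-1}N,\qquad\|\cS_0FX\|_T\le CN .
\end{equation}

\smallskip\noindent{\bf Step 1. Changing the generator.} Set
\[
g=\cB F^3U+\delta^{-1}F^2\xi,\qquad V=\cS_j(\partial_tF^3X-g),\qquad r=V-F^3X .
\]
By \eqref{filter2}, $F^3X=\cS_i(\partial_tF^3X-g)$. Hence $r=(\cS_j-\cS_i)(\partial_tF^3X-g)$, and \eqref{inv} and \eqref{FX} give
\begin{equation}\label{res}
\|r\|_T\le C\eta\delta^{-2}N,\qquad\|\partial_tr\|_T\le C\eta\delta^{-3}N .
\end{equation}
Both bounds are at most $C\delta^{1/2}N$. The process $V$ takes values in $\cH_j$, and
\begin{equation}\label{V}
\partial_tV=\cA_jV+\cP_j(g+\partial_tr),\qquad V(0)=0 .
\end{equation}

\smallskip\noindent{\bf Step 2. The change in the noise coefficient.} Apply \eqref{filter} to ${\rm d}X_1=X_2\dd t$. This gives $\cC(F^3X-X)=G_1+G_2$, where
\[
G_1=-\gamma\delta\,(I+F+F^2)\,\cD FX,\qquad G_2=-(I+F+F^2)\big[e^{-t/\delta}\cC X(0)\big].
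\]
Note that $|\cS_0\cD z|\le|\cS_0z|$. So \eqref{FX} and \eqref{inv} yield
\begin{equation}\label{G}
\|G_1\|_T\le CN,\qquad\|\cS_jG_1\|_T\le C\delta N,\qquad\|G_2\|_T\le C\delta^{1/2}N .
\end{equation}

\smallskip\noindent{\bf Step 3. Restoring the initial state and the noise.} Let $Y$ and $Z$ solve the weakly damped equations
\begin{align*}
{\rm d}Y&=(\cA_j-\delta)Y\dd t+\cP_jG\dd W,&Y(0)&=\cP_jx,\\
{\rm d}Z&=(\cA_j-\delta)Z\dd t+\cP_jG_1\dd W,&Z(0)&=0,
\end{align*}
and put $\Theta=(I-F^3)Y+Z$. Since $e^{t\cA_j}$ is a contraction, $\|Y\|_T+\|Z\|_T\le C\delta^{-1/2}N$. The same estimate for $\cS_jZ$, together with \eqref{G}, gives $\|Z_1\|_T\le\|\cS_jZ\|_T\le C\delta^{1/2}N$. By \eqref{filter},
\[
(I-F)Y_1=\delta F(Y_2-\delta Y_1)+e^{-t/\delta}Y_1(0).
\]
Altogether,
\begin{equation}\label{Theta}
\delta\|\Theta\|_T+\|\Theta_1\|_T\le C\delta^{1/2}N .
\end{equation}
By \eqref{filter2}, $\partial_tF^3Y=(\cA_j-\delta)F^3Y+\delta^{-1}\cP_jF^2\xi$. The last term cancels the corresponding term of \eqref{V}. Thus $V+\Theta$ starts at $\cP_jx$ and solves
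\[
{\rm d}(V+\Theta)=\big(\cA_j(V+\Theta)+\cP_j\cB F^3U-f\big)\dd t+\cP_j\big(\cC(V+\Theta)+\bs-G_3\big)\dd W,
\]
where
\[
f=\delta\Theta-\cP_j\partial_tr,\qquad G_3=\cC(r+\Theta)+G_2 .
\]
By \eqref{res}, \eqref{G} and \eqref{Theta}, we have $\|f\|_T+\|G_3\|_T\le C\delta^{1/2}N$.

\smallskip\noindent{\bf Step 4. Removing the residuals by feedback.} Put $K_0=K$, and let $\Xi$ solve
\[
{\rm d}\Xi=\big((\cA_j+\cP_j\cB K_j)\Xi+f\big)\dd t+(\cC\Xi+\cP_jG_3)\dd W,\qquad\Xi(0)=0 .
\]
Then $\widehat X=V+\Theta+\Xi$ and $\widehat U=F^3U+K_j\Xi$ solve \eqref{sys} with index $j$. Since $\widehat X_1-F^3X_1=r_1+\Theta_1+\Xi_1$, it remains to prove
\begin{equation}\label{goal}
\|\Xi_1\|_T+\|K_j\Xi\|_T\le C\delta^{1/2}N .
\end{equation}
For $j=0$ this follows from Assumption~\ref{A2} and Lemma~\ref{lem:robust}. For $j=h$, the same lemma and Proposition~\ref{prop:feedback}(i) give $\|\cQ_h\Xi\|_T\le C\delta^{1/2}N$. This bounds $K_h\Xi$, and it shows that
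\begin{equation}\label{split}
\|\Xi_1\|_T\le C\delta^{1/2}N+\kappa^{-1}\|\Xi\|_T .
\end{equation}

\smallskip\noindent{\bf Step 5. The modes above $\kappa$.} Let $j=h$ and $\ell=\min\{T,1/\rho\}$. By \eqref{cut}, $\ell\kappa^{-2}\le\epsilon^{-4}\theta$ if $\nu\le\kappa_h^{-2}$, and $\ell\kappa^{-2}\le\epsilon^{-4}\nu$ otherwise. Moreover $\kappa h\le1$ and $\kappa\nu\le1$. Hence
\begin{equation}\label{life}
\ell\kappa^{-2}\le C\delta^{7/2},\qquad\ell\eta\kappa^{-1}\le C\delta^{7/2}.
\end{equation}
Proposition~\ref{prop:feedback}(ii) gives $\int_0^T(\|\Phi_h\|+\|\Phi_h\|^2)\dd t\le C\ell$. With $*$ denoting convolution in time,
\[
\Xi=\Phi_h*(\delta\Theta)-\Phi_h*\cP_h\partial_tr+\int_0^t\Phi_h(t-s)(\cC\Xi+\cP_hG_3)(s)\dd W(s).
\]

For the first term we use the structure of $\Theta$. The kernel $\delta e^{t(\cA_h-\delta)}$ has $L^1$-norm at most one. So $\Psi=\Phi_h*(\delta e^{t(\cA_h-\delta)})$ satisfies $\int_0^T\|\Psi\|^2\dd t\le C\ell$. By the stochastic Fubini theorem,
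\[
\Phi_h*(\delta Y)=\Psi(t)\cP_hx+\int_0^t\Psi(t-s)\cP_hG(s)\dd W(s),
\]
and the same formula holds for $Z$ with $(0,G_1)$ in place of $(x,G)$. Since $F$ commutes with convolution, the It\^o isometry gives $\|\Phi_h*(\delta\Theta)\|_T\le C\ell^{1/2}N$.

We bound the second term by Young's inequality and \eqref{res}, and the third by the It\^o isometry. The result is
\[
\|\Xi\|_T\le C\ell^{1/2}\big(N+\|\Xi_1\|_T\big)+C\ell\eta\delta^{-3}N .
\]
Insert this into \eqref{split} and use \eqref{life}. We obtain $\|\Xi_1\|_T\le C\delta^{1/2}N+C\delta^{7/4}\|\Xi_1\|_T$. For small $\delta$ this proves \eqref{goal}.
\end{proof}

\subsection{Main result of the error analysis}
\begin{thm}[Convergence on long horizons]\label{thm:conv}
Let Assumptions~\ref{A1} and \ref{A2} hold, let $\theta$ be given by \eqref{theta}, and put
\[
\cN^2=|x|^2+\|\sigma\|_T^2+\|\widetilde X\|^2_{H^1(0,T;L^2)} .
\]
There are $c,C>0$, independent of $T\ge1$, such that $h+\nu+\theta\le c$ implies
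\[
|J^*-J_h^*|+\|U^*-U_h^*\|_T^2+\|X_1^*-X_{1,h}^*\|_T^2\le C\,(h+\nu+\theta)^{1/7}\,\cN^2 .
\]
\end{thm}
\begin{proof}
We work in the Hilbert space $L^2_{\mathbb F}(0,T;L^2\times L^2)$ and denote its norm by $\|\cdot\|_*$. Let $\mathcal M_i$ be the affine subspace of all $w=(X_1,\sqrt\alpha\,U)$ for which $(X,U)$ solves \eqref{sys} with index $i$. The optimal pair $w_i\in\mathcal M_i$ is the point nearest to $\widetilde w=(\widetilde X,0)$. Its distance $d_i$ from $\widetilde w$ is the square root of the optimal cost. Using the control $U=KX$ in Lemma~\ref{lem:robust}, we see that $d_0\le C\cN$.

\smallskip\noindent{\bf Step 1.} Take $\delta$ as in Proposition~\ref{prop:transfer}. By \eqref{filter} and the trace inequality on $(0,1)$, we have $\|F^3\widetilde w-\widetilde w\|_*\le C\delta^{1/2}\cN$. The proposition gives $w_{ij}\in\mathcal M_j$ with
\begin{equation}\label{wij}
\|w_{ij}-F^3w_i\|_*\le C\delta^{1/2}(\cN+d_i).
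\end{equation}
Since $F$ is a contraction,
\[
d_j\le\|w_{ij}-\widetilde w\|_*\le d_i+C\delta^{1/2}(\cN+d_i).
\]
The choice $(i,j)=(0,h)$ shows that $d_h\le C\cN$. Together with the choice $(h,0)$, it gives $|d_0-d_h|\le C\delta^{1/2}\cN$. Hence $|J^*-J_h^*|\le C\delta^{1/2}\cN^2$.

\smallskip\noindent{\bf Step 2.} For $j\in\{0,h\}$, the theorem of Pythagoras and Step~1 give
\[
\|w_{0j}-w_j\|_*^2=\|w_{0j}-\widetilde w\|_*^2-d_j^2\le C\delta^{1/2}\cN^2 .
\]
By \eqref{wij}, both $w_0$ and $w_h$ therefore lie within $C\delta^{1/4}\cN$ of $F^3w_0$. Since $\delta^{1/2}=(h+\nu+\theta)^{1/7}$, the proof is complete.
\end{proof}

\begin{remark}[The classical viscosity]
For $\nu=h^2$ we have $\theta\le h^{(4p-2)/(2p+1)}$ for all $T$. Take $\sigma=\widetilde X=0$ and let $T\to\infty$. Theorem~\ref{thm:conv} then shows that the infinite-horizon Riccati operators of the cost \eqref{cost} converge in operator norm. This holds even on the meshes of Theorem~\ref{thm:stab}(b), where the discrete systems are not uniformly stabilizable.
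\end{remark}

\begin{remark}[Control on the whole domain]
Let $\omega=D$, as in \cite{Chaudhary}, and let $\gamma$ be arbitrary. By \eqref{lyap} with $\beta=a/2$, the feedback $U=-aX_2$ with large $a$ stabilizes both systems uniformly. Then \eqref{goal} follows directly from Lemma~\ref{lem:robust}, and Step~5 is not needed. So Theorem~\ref{thm:conv} holds with $\theta$ replaced by $0$. In this case the plain Galerkin method converges uniformly in $T$.
\end{remark}

\subsection{Divergence past the threshold}
\begin{thm}[Optimality of the threshold up to logarithms]\label{thm:div}
In the box setting, let $\sigma=\widetilde X=0$ and $\theta\ge|\log h|^2$. Put $\theta_*=\min\{\theta,1/h\}$. For small $h$ there are a tensor mesh of size $h$ and an initial state with $|x|=1$ such that
\[
J_h^*\ge c\,\theta_*^{1/5}\quad\text{for any fixed }\gamma,\qquad\qquad J_h^*\ge\exp\big(c\,\theta_*^{3/5}\big)\quad\text{if }\gamma\ne0 .
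\]
If $\gamma\ne0$, then for any sequence of such parameters with $h\to0$ there is also a fixed $v\in C^\infty(\overline D)$, vanishing to all orders on $\partial D$, for which $J_h^*$ with $x=(0,v)$ is unbounded on these meshes. In contrast, $J^*\le C|x|^2$ under Assumption~\ref{A2}.
\end{thm}
\begin{proof}
The bound on $J^*$ follows from Lemma~\ref{lem:robust}.

\smallskip\noindent{\bf Step 1.} Put $M=\theta_*^{1/(2p+3)}$ and $k_0=M\kappa_h$. Then $k_0h\le h^{\frac1{2p+1}-\frac1{2p+3}}\to0$, so Proposition~\ref{prop:trap} applies. In the notation of Lemma~\ref{lem:mode}, definition \eqref{theta} gives
\begin{equation}\label{par}
T\ge ck^2M^{2p+1},\qquad\mu\le Ck^{-2}M^{1-2p},\qquad b\le C\exp(-cM^{2p+1}).
\end{equation}
Since $M^{2p+1}\ge\theta_*^{3/5}\ge|\log h|^{6/5}$, the number $b$ decays faster than every power of $h$.

Let $x=(0,v)$ with $(v,\phi)=1$, and let $(X,U)$ be the discrete optimal pair. On the mode $\phi$ the operator $\cA_h$ has norm at most $k+\mu\le2k$. Hence $\cE\le4k^2|\cS_hX|^2$, and Lemma~\ref{lem:weak} yields
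\begin{equation}\label{equi}
\frac1{k^2}\int_0^T\E\,\cE\dd t\le C\big(\|v\|^2+J_h^*\big).
\end{equation}

\smallskip\noindent{\bf Step 2. Arbitrary $\gamma$.} By \eqref{par}, the time $t_0=ck^2M^{2p-1}$ satisfies $t_0\le\min\{T,1/\mu\}$ if $c$ is small. It is bounded by a power of $1/h$. Suppose that $J_h^*\le\theta_*$. Then $b\,t_0^{1/2}\|U\|_T\to0$, and \eqref{mode} with $\lambda=-\mu$ gives $\E\,\cE\ge c$ on $[0,t_0]$. By \eqref{equi},
\[
\|v\|^2+J_h^*\ge cM^{2p-1}\ge c\,\theta_*^{1/5}.
\]
If $J_h^*>\theta_*$, this bound is trivial.

\smallskip\noindent{\bf Step 3. The case $\gamma\neq0$.} For small $h$, \eqref{par} gives $\mu\le\gamma^2/(4k^2)$.So \eqref{mode} holds with $\lambda=\gamma^2/(16k^2)$, and the integral there is at most $Ck(J_h^*)^{1/2}$. There are two possibilities. Either $J_h^*\ge c(bk)^{-2}$, or $\E\,\cE(t)\ge e^{2\lambda t}/8$ on $[0,T]$. In the second case \eqref{equi} gives $\|v\|^2+J_h^*\ge c(e^{2\lambda T}-1)$. By \eqref{par}, both cases imply
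\[
\|v\|^2+J_h^*\ge L_h:=\exp\big(c\,\theta_*^{3/5}\big).
\]
The choice $v=\phi$ in Steps~2 and 3 proves the two lower bounds.

\smallskip\noindent{\bf Step 4. A fixed smooth state.} By homogeneity, Step~3 gives $\|v\|^2+J_h^*\ge L_h(v,\phi)^2$ for every $v\in L^2$. Suppose that $J_h^*$ stays bounded along the sequence for each $v$ in the Fr\'echet space $\bigcap_lH_0^l(D)$. By the Banach--Steinhaus theorem there is $l$ such that $L_h^{1/2}|(v,\phi)|\le C\|v\|_{H^l}$ for all such $v$, uniformly along the sequence.

Let $\chi$ be equal on each element to a rescaled copy of a fixed nonnegative bump function, compactly supported in the reference element. Equivalence of norms on $\mathbb Q_p$ gives $(\chi\phi,\phi)\ge c$ and $\|\chi\phi\|_{H^l}\le Ch^{-l}$. The choice $v=\chi\phi$ yields $L_h\le Ch^{-2l}$. This contradicts $L_h\ge\exp(c|\log h|^{6/5})$.
\end{proof}

\begin{remark}[The effect of the noise]
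Take $\nu=0$ and $T=\kappa_h^2|\log h|^2$. If $\gamma=0$, the uncontrolled energy is conserved, so $J_h^*\le CT|x|^2$ on every mesh. For any fixed $\gamma\ne0$, however small, the cost in Theorem~\ref{thm:div} exceeds every power of $T$.
\end{remark}

\section{Conclusion}
Under Assumptions~\ref{A1} and \ref{A2}, the discrete modes below $c\kappa_h$ can be stabilized on every mesh. In the box setting, a mesh with two element lengths can hide a mode just above $\kappa_h$ from the control. At frequency $k$, viscosity removes energy from such a mode at the rate $\nu k^2$, while the running cost and the noise act at a rate of order $k^{-2}$. This accounts for the threshold $\nu\sim\kappa_h^{-2}$ for stabilization. Up to logarithms, it also accounts for the thresholds $T\sim\kappa_h^2$ and $\nu\sim\kappa_h^{-4}$ for the {\bf SLQ} problem. We have not determined the best rate in Theorem~\ref{thm:conv}, treated time stepping, or constructed trapping meshes of simplices for $d\ge2$.

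\appendix
\section{Technical results}

\begin{lem}\label{lem:A1}
Let Assumption~\ref{A1} hold, and let $h\kappa$ be small. Then
\[
\|\nabla(I-R_h)A^{-1}v\|\le Ch^p\kappa^{p-1}\|v\|\qquad\forall\,v\in\V_h^\kappa .
\]
\end{lem}
\begin{proof}
Let $e_l$ be the supremum of $\|\nabla(I-R_h)A^{-l}v\|$ over $v\in\V_h^\kappa$ with $\|v\|\le1$. Put $n=\lceil p/2\rceil$, so that $p+1-2n\in\{0,1\}$. Since $\|\nabla v\|\le\kappa\|v\|$ on $\V_h^\kappa$, Assumption~\ref{A1} gives $e_n\le Ch^p\kappa^{p+1-2n}$.

For $v$ as above we have $A_hv\in\V_h^\kappa$, $\|A_hv\|\le\kappa^2$, and
\[
v=A^{-1}A_hv-w,\qquad w=(I-R_h)A^{-1}A_hv,\qquad\|\nabla w\|\le\kappa^2e_1 .
\]
If $1\le l<n$, then $2l\le p$. So Assumption~\ref{A1} gives $\|\nabla(I-R_h)A^{-l}w\|\le Ch^{2l}\|\nabla w\|$, and hence $e_l\le\kappa^2e_{l+1}+Ch^{2l}\kappa^2e_1$. Iterating, we obtain
\[
e_1\le\kappa^{2n-2}e_n+C(h\kappa)^2e_1 .
\]
The last term can be absorbed, which proves the claim.
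\end{proof}

The second lemma is a computation of the kind used in dispersion analysis \cite{IB}. For small $s>0$ put
\[
\mathfrak b_s(u,v)=\int_{-1}^1(u'v'-s^2uv)\dd y .
\]
On $H_0^1(-1,1)$ we have $\mathfrak b_s(v,v)=(1+O(s^2))\int|v'|^2$. We call $u\in\mathbb P_p$ \emph{balanced} if $\mathfrak b_s(u,v)=0$ for all $v\in\mathbb P_p$ with $v(\pm1)=0$. For given endpoint values there is exactly one balanced polynomial, and it minimizes $\mathfrak b_s(u,u)$ in $\mathbb P_p$ under these conditions. On an element of length $2s/k$, the form $\int(u'v'-k^2uv)$ equals $k/s$ times $\mathfrak b_s$ of the rescaled functions.

\begin{lem}\label{lem:A2}
For small $s>0$ there are continuous functions
\[
\psi(s)=s+O(s^3),\qquad\zeta(s)=1+c_ps^{2p}+O(s^{2p+2}),\qquad c_p\ne0,
\]
with the following property. If $u$ is balanced and $u(\pm1)=\sin(\varphi\pm\psi)$ for some $\varphi\in\mathbb R$, then
\begin{equation}\label{flux}
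\mathfrak b_s(u,v)=s\zeta\,\big[\cos(\varphi+\psi)\,v(1)-\cos(\varphi-\psi)\,v(-1)\big]\qquad\forall\,v\in\mathbb P_p .
\end{equation}
\end{lem}
\begin{proof}
Let $u_e$ and $u_o$ be the balanced polynomials with $u_e(\pm1)=1$ and $u_o(\pm1)=\pm1$. They are even and odd, respectively. Put $a_e=-\frac12\mathfrak b_s(u_e,u_e)$ and $a_o=\frac12\mathfrak b_s(u_o,u_o)$.

The exact solutions of $w''+s^2w=0$ with these endpoint values are $w_e=\cos(sy)/\cos s$ and $w_o=\sin(sy)/\sin s$. They are $\mathfrak b_s$-orthogonal to $H_0^1(-1,1)$. For either parity, the minimizing property therefore gives
\[
\mathfrak b_s(u,u)-\mathfrak b_s(w,w)=\mathfrak b_s(u-w,u-w)=\big(1+O(s^2)\big)\,{\rm dist}_{L^2}(w',\mathbb P_{p-1})^2 .
\]
The endpoint conditions do not affect this distance, because the $L^2$-projection onto $\mathbb P_{p-1}$ preserves the mean.

Let $d_p={\rm dist}_{L^2}(y^p/p!,\mathbb P_{p-1})^2>0$. We have $\mathfrak b_s(w_e,w_e)=-2s\tan s$ and $\mathfrak b_s(w_o,w_o)=2s\cot s$. Taylor expansion of $w_e'$ and $w_o'$ now yields
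\begin{align*}
\frac{a_e}{s\tan s}&=1-\tfrac12d_ps^{2p}+O(s^{2p+2}),&\frac{a_o}{s\cot s}&=1+O(s^{2p+2})&&\text{for odd }p,\\
\frac{a_e}{s\tan s}&=1+O(s^{2p+2}),&\frac{a_o}{s\cot s}&=1+\tfrac12d_ps^{2p}+O(s^{2p+2})&&\text{for even }p.
\end{align*}
Define $\zeta=\sqrt{a_ea_o}/s$ and $\psi=\arctan\sqrt{a_e/a_o}$. These functions have the stated expansions, with $c_p=(-1)^pd_p/4$. They satisfy $a_e=s\zeta\tan\psi$ and $a_o=s\zeta\cot\psi$.

Finally, the polynomial in the statement is $u=\sin\varphi\cos\psi\;u_e+\cos\varphi\sin\psi\;u_o$. The value $\mathfrak b_s(u,v)$ depends only on $v(\pm1)$, and $\mathfrak b_s(u_e,u_o)=0$. Hence
\[
\mathfrak b_s(u,v)=-a_e\sin\varphi\cos\psi\,\big(v(1)+v(-1)\big)+a_o\cos\varphi\sin\psi\,\big(v(1)-v(-1)\big),
\]
which is \eqref{flux}.
\end{proof}

\end{document}
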